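# YOU CAN PASS MY TEST WITHOUT HELPING ME

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert who knows the law of a finite-valued process hands a theory to a patient decision maker, who tests it and acts on it. Some tests are known to expose an ignorant expert. We show that no Borel test which passes true theories can force an informed expert to be useful. For every such test there is one strategy, based on past outcomes alone, with the following property. Whatever the true law, the expert has a theory that passes with probability one and, in the patient limit, earns the decision maker no more than that strategy does.

We then ask when a society can share one conservative test, in the sense of Echenique and Shmaya. A Borel test that passes true theories can be conservative for all members, in all finite decision problems, if and only if a single theory learns all their beliefs. In that case the likelihood-ratio test of one representative agent suffices. The characterization fails for tests that are not Borel.

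## 1. Introduction

An investor is about to trade for many periods, and an expert offers her a theory of prices. Echenique and Shmaya (2007) show that she can safely take the offer. She has a test that always passes a true theory, and under her own belief she loses nothing, in the patient limit, by following a theory that passes.

She would like more. She consults the expert because her own belief may be wrong, so she would like a theory that survives her test to be as good as the truth. At the least, it should contain something she could not get by watching prices. A regulator who certifies theories for many investors faces the same problem, since he must treat each investor's belief as if it might be the truth.

We show that this cannot be had. Suppose that there are finitely many outcomes and actions, and that actions do not affect outcomes. Fix any Borel test that passes true theories, and any Borel rule for turning theories into actions. Then there is a single strategy, which uses no advice, that the test cannot force the expert to beat. For every true law he has a theory that passes almost surely and whose long-run payoff is almost surely at most that of the strategy (Theorem 1). The theory is also nearly worthless as a statistical model: its likelihood ratio against one fixed prior grows no faster than an arbitrarily slow rate, prescribed in advance. These conclusions survive when the truth is known to lie in a Borel paradigm, provided the test passes mixtures of the paradigm when they are true.

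The reason is that passing takes very little knowledge. Imagine that the expert writes out his theory period by period, while a description of the truth reaches him one binary digit at a time. However slowly the digits arrive, he can pass any Borel test that passes all true theories, with probability as close to one as he likes (Theorem 2). The investor can then consider every possible value of the few digits he has used, and learn to do as well as the best of them.

These results determine what one Borel test that passes true theories can do for a society. Agent by agent, the attainable bounds on harm are exactly the bounds on regret attainable by a common strategy with no expert (Theorem 3). All members can be protected, in all finite decision problems, exactly when one theory learns all their beliefs. Moreover, Echenique and Shmaya's likelihood-ratio test cannot be improved upon: everyone protected by a given test is protected by the likelihood-ratio test of one representative agent (Theorem 4).

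**Testing an expert.** The literature has mostly asked whether an *ignorant* expert can pass. He can pass the calibration test (Foster and Vohra, 1998), finite tests (Sandroni, 2003), future-independent tests (Olszewski and Sandroni, 2008), and Borel tests that use only the forecasts made along the realized path (Shmaya, 2008). Tests that read the whole theory can stop him (Dekel and Feinberg, 2006; Olszewski and Sandroni, 2009), and so can restrictions on the admissible theories (Al-Najjar et al., 2010; Sandroni and Shmaya, 2014; Pomatto, 2021). Olszewski and Sandroni (2009, Section 3.2) are careful not to claim that a theory which passes their test is close to the truth. Theorem 1 shows that no Borel test which passes all true theories can close this gap.

Three lines of work are especially close. First, our main tool is Shmaya's (2011) determinacy theorem, which rests on Martin (1998). Shmaya observes that it yields the manipulability of tests based on daily predictions over long finite horizons. Our game is modeled on his arguments. The difference is that Nature writes a probability law in place of a sequence of outcomes, and the expert writes an entire theory. This lets us reach nonmanipulable tests.

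Second, Reimann and Slaman (2022) use Borel determinacy to show that all but countably many binary sequences pass the arithmetical randomness tests of a given level for some nonatomic measure. In our terms, their truth is deterministic and their expert avoids making it an atom. A nonatomic theory can still predict almost perfectly. We allow every stochastic truth, and we bound the value of the theory.

Third, Olszewski and Pęski (2011) construct contracts with which a decision maker obtains her first-best payoff, and Pomatto (2021) shows that likelihood-ratio tests are optimal for screening out ignorant experts. Our concern is an informed expert who wants to pass and would rather keep his knowledge to himself.

## 2. Model and Notation

We use the following objects.

- \(Z\) is a finite set of at least two outcomes, and \(\Omega=Z^{\mathbb N}\). For \(\omega=(z_0,z_1,\dots)\), let \(\omega|_n=(z_0,\dots,z_{n-1})\).
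- A *decision problem* is a finite set \(A\) of actions with a payoff function \(r:Z\times A\to[0,1]\), extended linearly to lotteries in each argument.
- A *theory* is an element of \(\Delta(\Omega)\), the space of Borel probability measures on \(\Omega\) with the weak* topology.

For a finite history \(s\), let \(\nu(s)\) be the \(\nu\)-probability that the realization begins with \(s\). The forecast \(\nu(\cdot|s)\in\Delta(Z)\) is the conditional law of the next outcome, taken to be uniform if \(\nu(s)=0\). A theory has *full support* if \(\nu(s)>0\) for all \(s\).

A *strategy* of the decision maker (DM) is a map \(\sigma:Z^{<\mathbb N}\to\Delta(A)\). Its cumulative and discounted payoffs are
\[
S_n(\omega,\sigma)=\sum_{t<n}r(z_t,\sigma(\omega|_t)),\qquad
R_\lambda(\omega,\sigma)=(1-\lambda)\sum_{t\ge0}\lambda^t r(z_t,\sigma(\omega|_t)).
\]
A pure strategy is \(\nu\)-optimal, for any \(\lambda\), exactly when it maximizes \(r(\nu(\cdot|s),a)\) at each \(s\) with \(\nu(s)>0\). Fix an order on \(A\), and let \(f_\nu\) choose the first maximizer at every history.

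A *response rule* \(F\) assigns a strategy \(F(\nu)\) to each theory. It is Borel if \(\nu\mapsto F(\nu)(s)\) is Borel for each \(s\). The leading example is \(F(\nu)=f_\nu\), but DM may also distrust the theory or search it for hidden information.

A *test* assigns to each theory a Borel set \(T(\nu)\subseteq\Omega\) on which it passes. The test is *type-I error free* if \(\nu(T(\nu))=1\) for all \(\nu\). It is *Borel* if \(\{(\nu,\omega):\omega\in T(\nu)\}\) is a Borel set. The *likelihood-ratio test* of a theory \(\rho\) is
\[
T_\rho(\nu)=\{\omega:\text{for some }M<\infty,\ \rho(\omega|_n)\le M\nu(\omega|_n)\text{ for all }n\}.
\]
It is Borel and type-I error free. Echenique and Shmaya use it in their Theorem 2, with \(\rho\) the belief of DM.

## 3. Testing an Informed Expert

Fix a decision problem. Suppose DM knows that the true law lies in a set \(\Pi\), her paradigm. The main case is \(\Pi=\Delta(\Omega)\). A *mixture of \(\Pi\)* is a theory \(\int\pi\,m(d\pi)\), where \(m\) is a probability measure on \(\Pi\). Mixtures are the honest reports of experts with partial information.

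**Theorem 1.** *Let \(\Pi\subseteq\Delta(\Omega)\) be a nonempty Borel set, and let \(T\) be a Borel test with \(\nu(T(\nu))=1\) for every mixture \(\nu\) of \(\Pi\). Let \(F\) be a Borel response rule, and let \(0<G_n\to\infty\). There exist a strategy \(\sigma\) and a full-support theory \(\rho\) with the following property. For every \(\pi\in\Pi\) there is a mixture \(\nu\) of \(\Pi\) such that:*

1. *\(\pi(T(\nu))=1\);*
2. *\(\limsup_{\lambda\to1}\big(R_\lambda(\omega,F(\nu))-R_\lambda(\omega,\sigma)\big)\le0\) for \(\pi\)-almost every \(\omega\);*
3. *\(\nu(\omega|_n)/\rho(\omega|_n)=O(G_n)\) for \(\pi\)-almost every \(\omega\).*

*If the test only satisfies \(\nu(T(\nu))\ge1-\alpha\) for mixtures of \(\Pi\), and \(\alpha<\beta<1\), the same holds with part 1 replaced by \(\pi(T(\nu))\ge1-\beta\).*

The order of quantifiers matters. The benchmarks \(\sigma\) and \(\rho\) are chosen before the truth, and there is no exceptional set of truths. The theory \(\nu\) depends on \(\pi\) but not on the realization.

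For example, let DM earn 1 whenever she guesses a binary outcome. There is a sequence on which \(\sigma\) is right with probability at most one half in every period. An expert who knows that this sequence will occur could make her right every time. He can also pass her test with a theory that earns her at most one half.

**Remark.** The assumption on mixtures is needed. Let \(\Pi\) consist of the Dirac measures, set \(T(\delta_\omega)=\{\omega\}\), and reject all other theories. Then only the truth passes.

The next theorem isolates the reason for Theorem 1. Let \(C=\{0,1\}^{\mathbb N}\). The expert's private randomization is a point \(\xi\) of \(\Xi=[0,1]^{\mathbb N}\), drawn from the product Lebesgue measure \(P\). A *schedule* is a nondecreasing unbounded function \(b:\mathbb N\to\mathbb N\).

**Definition.** A *\(b\)-slow procedure* is a Borel map \(\Phi:\Xi\times C\to\Delta(\Omega)\), with full-support values, such that the forecasts of \(\Phi(\xi,y)\) at histories of length \(t\) depend only on \(\xi\) and the first \(b(t)\) digits of \(y\).

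**Theorem 2.** *Let \(T\) be a Borel, type-I error free test, let \(b\) be a schedule, and let \(\varepsilon>0\). There is a \(b\)-slow procedure \(\Phi\) such that, for every \(\pi\in\Delta(\Omega)\), some \(y\in C\) satisfies*
\[
P\{\xi:\pi(T(\Phi(\xi,y)))=1\}\ge1-\varepsilon .
\]
*If the test only satisfies \(\nu(T(\nu))\ge1-\alpha\) for all \(\nu\), and \(\alpha<\beta<1\), the conclusion is \(P\{\xi:\pi(T(\Phi(\xi,y)))\ge1-\beta\}\ge1-\alpha/\beta-\varepsilon\).*

**Remark.** The condition on \(b\) is sharp. Take the test of Olszewski and Sandroni (2009, Theorem 1), which is Borel and type-I error free. For every randomly drawn theory, there is a realization on which it fails almost surely. If \(b\) were bounded, we could replace the finitely many relevant digits by fair coins and take such a realization \(\omega\). For \(\pi=\delta_\omega\), every \(y\) would then fail almost surely.

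## 4. Implications for a Society with One Test

A society is a set of agents, each identified with her belief \(\pi\). In Echenique and Shmaya's society every agent runs her own test. We suppose instead that one test is run for all. No measurability assumption is made on the society.

**Harm is regret.** Fix a decision problem. The *harm* to which a test exposes agent \(\pi\), and her *regret* from a strategy, are
\[
H_T(\pi)=\sup_\nu\ \limsup_{\lambda\to1}\int_{T(\nu)}\big(R_\lambda(\omega,f_\pi)-R_\lambda(\omega,f_\nu)\big)\,\pi(d\omega),
\]
\[
L_\sigma(\pi)=\limsup_{\lambda\to1}\int\big(R_\lambda(\omega,f_\pi)-R_\lambda(\omega,\sigma)\big)\,\pi(d\omega).
\]

**Theorem 3.**

1. *For every Borel, type-I error free test \(T\) there is a strategy \(\sigma\) with \(L_\sigma(\pi)\le H_T(\pi)\) for all \(\pi\).*
2. *For every strategy \(\sigma\) there is a Borel, type-I error free test \(T\) with \(H_T(\pi)\le L_\sigma(\pi)\) for all \(\pi\).*

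In particular, the least worst-case harm that such tests can offer a society equals its minimax regret without an expert.

**A representative agent.** Following Echenique and Shmaya, call \(T\) *\(\pi\)-conservative* if
\[
\limsup_{\lambda\to1}\int_{E}\big(R_\lambda(\omega,g)-R_\lambda(\omega,f)\big)\,\pi(d\omega)\le0 \tag{1}
\]
holds with \(E=T(\nu)\), for all \(\nu\), all \(\nu\)-optimal \(f\) and all \(\pi\)-optimal \(g\). Say that \(T\) *protects* \(\pi\) if it is \(\pi\)-conservative in every decision problem. They prove that \(T_\pi\) protects \(\pi\).

Put \(d_t^{\pi,\nu}(\omega)=\|\pi(\cdot|\omega|_t)-\nu(\cdot|\omega|_t)\|_1\). Say that \(\nu\) *learns* \(\pi\) if
\[
\frac1n\sum_{t<n}\int d_t^{\pi,\nu}\,d\pi\longrightarrow0 .
\]
This is the version in mean of almost weak merging (Lehrer and Smorodinsky, 1996).

**Theorem 4.** *For every \(\Pi\subseteq\Delta(\Omega)\), the following are equivalent.*

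1. *Some Borel, type-I error free test protects every member of \(\Pi\).*
2. *Some theory learns every member of \(\Pi\).*
3. *For some theory \(\rho\), the likelihood-ratio test \(T_\rho\) protects every member of \(\Pi\).*

*Every such \(\Pi\) is meager in \(\Delta(\Omega)\).*

A protected society can hold uncountably many mutually singular beliefs. For instance, one theory learns all stationary ergodic laws (Ryabko, 1988). But every Borel, type-I error free test leaves a residual set of agents unprotected.

**Remark.** Letting the agents vote does not escape Theorem 1. Suppose agent \(\pi\) has a test \(T^\pi\), and that \(\{(\pi,\nu,\omega):\omega\in T^\pi(\nu)\}\) is Borel. Echenique and Shmaya call a theory collectively accepted when a residual set of agents accept it. Collective acceptance is then itself a Borel test (Kechris, 1995, Theorem 16.1). If it passes true theories almost surely, Theorem 1 applies, even if the society is immune to manipulation by ignorant experts.

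**The Borel assumption.** Our last result shows that this assumption cannot be removed from Theorem 4.

**Theorem 5.** *Let \(Z=\{0,1\}\). There is a type-I error free test, not Borel, such that no theory learns all the agents it protects.*

The proof uses the axiom of choice, but not the continuum hypothesis.

## 5. Proofs

### 5.1. Preliminaries

**5.1.1. Standard facts.** If \(B\) is a Borel subset of a product of Polish spaces, then \((x,m)\mapsto m(B_x)\) is Borel, where \(B_x\) is the section at \(x\) and \(m\) ranges over probability measures. The same holds for integrals of bounded Borel functions (Kechris, 1995, Theorem 17.25). This gives the measurability of the winning sets below.

For every bounded sequence \((a_t)\),
\[
\limsup_{\lambda\to1}\,(1-\lambda)\sum_t\lambda^ta_t\le\limsup_n\frac1n\sum_{t<n}a_t . \tag{2}
\]

For any theories \(\mu\) and \(\nu\), the ratio \(\nu(\omega|_n)/\mu(\omega|_n)\) is a nonnegative \(\mu\)-supermartingale. Hence
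\[
\mu(T_\nu(\mu))=1. \tag{3}
\]

For any strategy \(\sigma\), the strong law for bounded martingale differences gives
\[
\frac1n\Big(S_n(\omega,\sigma)-\sum_{t<n}r\big(\mu(\cdot|\omega|_t),\sigma(\omega|_t)\big)\Big)\to0\qquad\mu\text{-a.s.} \tag{4}
\]
Applying this to \(\sigma\) and to \(f_\mu\), we get
\[
\limsup_n\frac1n\big(S_n(\omega,\sigma)-S_n(\omega,f_\mu)\big)\le0\qquad\mu\text{-a.s.} \tag{5}
\]

**5.1.2. Determinacy.**

**Proposition 6** (Shmaya, 2011, Theorem 1.3). *Two players alternate forever in choosing from a finite set of actions. The first player wins if the play lies in a given Borel set. At each move, the mover's information is a partition of the histories. Suppose that the players have perfect recall, and that any two distinct plays are distinguished by the mover's information at all sufficiently late moves. Then the upper and lower values of the winning probability, over behavior strategies, are equal.*

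**5.1.3. Writing theories in digits.** Fix \(c\in(0,1)\) and numbers \(c_t\in(0,1)\) with \(\prod_tc_t\ge c\). As \(q\) ranges over the strictly positive elements of \(\Delta(Z)\), the open sets \(\{p:q(z)>c_tp(z)\text{ for all }z\}\) cover \(\Delta(Z)\). By compactness there is a finite set \(\Gamma_t\) of strictly positive distributions such that each \(p\) has some \(q\in\Gamma_t\) with \(q\ge c_tp\).

A *table for period \(t\)* is a map \(Z^t\to\Gamma_t\). It *covers* a theory \(m\) if its entry at each \(s\in Z^t\) is at least \(c_t\,m(\cdot|s)\). A covering table always exists. Whether a table covers \(m\) depends only on the \(m\)-law of the first \(t+1\) outcomes.

Fix a surjection from some \(\{0,1\}^{\ell_t}\) onto the tables for period \(t\). Cut each \(y\in C\) into consecutive words \(y_0,y_1,\dots\), where \(y_t\) has length \(\ell_t+1\). The first \(\ell_t\) digits of \(y_t\) name a table, and the last digit is *spare*. Let \(\mu_y\) be the full-support theory whose forecasts are given by these tables. Let \(y^\sharp\in C\) be the sequence of spare digits. Then
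\[
\text{if all the tables of }y\text{ cover }m,\text{ then }\mu_y\ge c\,m. \tag{6}
\]
Indeed, multiplying forecasts gives the inequality on cylinders. It extends to open sets by additivity, and to Borel sets by regularity.

### 5.2. A game between the expert and Nature

Theorems 1 and 2 both come from the next proposition. It turns a guarantee on average, under each prior, into a guarantee at every point.

**Proposition 7.** *Let \(W\subseteq C\times\Delta(C)\times\Delta(\Omega)\) be Borel and let \(p\in[0,1]\). Suppose that*
\[
Q\{y:(y,Q,\mu)\in W\}\ge p\qquad\text{whenever}\qquad\mu\ge c\int\mu_y\,Q(dy). \tag{7}
\]
*Then, for every schedule \(b\) and every \(\varepsilon>0\), there are a \(b\)-slow procedure \(\Phi\) and a Borel map \(\Psi:\Xi\times C\to\Delta(C)\) such that*
\[
P\{\xi:(y,\Psi(\xi,y),\Phi(\xi,y))\in W\}\ge p-\varepsilon\qquad\text{for every }y\in C.
\]

*Proof.* We may replace \(b(t)\) by \(\min\{b(t),t\}\). Consider the following game. At stage \(t\), Nature writes a word \(y_t\) and then the expert writes a word \(v_t\), each of length \(\ell_t+1\). Nature sees all earlier moves. The expert sees his own earlier moves and the first \(b(t)\) digits of \(y\). A play is a pair \((y,v)\in C\times C\).

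The behavior strategies of Nature form a countable product of simplices, which is compact and metrizable. Fix a continuous surjection \(w\mapsto\tau_w\) from \(C\) onto this space. Let \(Q(\tau,v)\) be the law of \(y\) when Nature uses \(\tau\) and the expert writes the fixed sequence \(v\). It is continuous in \((\tau,v)\). Put
\[
Q_v=Q(\tau_{v^\sharp},v),
\]
and let the expert win if \((y,Q_v,\mu_v)\in W\). This is a Borel set of plays. The spare digits allow the expert to spell out his opponent's strategy, a device familiar from Martin's (1968) cone theorem.

*The game has a value.* To put it in the form of Proposition 6, let the words be written one digit at a time, and insert idle binary moves so that the players alternate. Idle moves are public and do not affect the winner. They do not change the upper or lower value, since a player can ignore the opponent's idle moves and always choose 0 for his own. Recall is perfect because \(b\) is nondecreasing. Distinct plays are eventually distinguished because \(b\) is unbounded.

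*The value is at least \(p\).* Fix a strategy \(\tau\) of Nature, and choose \(w\) with \(\tau_w=\tau\). We construct a reply \(v\) that ignores Nature's moves. Suppose \(v_0,\dots,v_{t-1}\) have been chosen. They determine the law of \((y_0,\dots,y_t)\). They therefore determine the law of the first \(t+1\) outcomes under
\[
m=\int\mu_y\,Q(\tau,v)(dy),
\]
however \(v\) is continued. Let \(v_t\) name a table that covers \(m\), and let its spare digit be digit \(t\) of \(w\).

The resulting sequence has \(v^\sharp=w\), so \(Q_v\) is the actual law of \(y\). By (6), \(\mu_v\ge cm\). By (7), the expert wins with probability at least \(p\). Thus the upper value is at least \(p\).

By determinacy, the expert has a behavior strategy that wins with probability at least \(p-\varepsilon\) against every strategy of Nature. In particular, it does so against each fixed sequence \(y\). Carry out its randomizations with the coordinates of \(\xi\), and let \(v(\xi,y)\) be the sequence it writes. By induction, \(v_t\) is a Borel function of \(\xi\) and the first \(b(t)\) digits of \(y\). Take \(\Phi(\xi,y)=\mu_{v(\xi,y)}\) and \(\Psi(\xi,y)=Q_{v(\xi,y)}\). ∎

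*Proof of Theorem 2.* In the type-I error free case put \(\alpha=\beta=0\). Let
\[
W=\{(y,Q,\mu):\mu_y(\Omega\setminus T(\mu))\le c\beta\}.
\]
If \(\mu\ge c\int\mu_y\,Q(dy)\), then \(\int\mu_y(\Omega\setminus T(\mu))\,Q(dy)\le\alpha/c\). So (7) holds with \(p=1\) when \(\alpha=0\). Otherwise it holds with \(p=1-\alpha/(c^2\beta)\), by Markov's inequality. In that case choose \(c\) so close to 1 that \(p\) is positive and exceeds \(1-\alpha/\beta-\varepsilon/2\).

Apply Proposition 7 with \(\varepsilon/2\). Given \(\pi\), use (6) to choose \(y\) with \(\mu_y\ge c\pi\). Then \((y,Q,\mu)\in W\) implies \(\pi(T(\mu))\ge1-\beta\). ∎

### 5.3. Proof of Theorem 1

We first show that DM can match a slow procedure without seeing its digits.

**Lemma 1.** *Let \(\Phi\) be a \(b\)-slow procedure, where \(b\) is a schedule with \(2^{b(n)}\le n+1\). There are a strategy \(\sigma\) and a full-support theory \(\rho\) with the following property. For every \(y\) and \(\omega\), and for \(P\)-almost every \(\xi\), the theory \(\mu=\Phi(\xi,y)\) satisfies*
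\[
\limsup_n\frac1n\big(S_n(\omega,f_\mu)-S_n(\omega,\sigma)\big)\le0, \tag{8}
\]
\[
\mu(\omega|_n)\le8^{b(n)}\rho(\omega|_n)\quad\text{for all large }n. \tag{9}
\]

*Proof.* Write \(i=(\xi,y)\) and \(\mu^i=\Phi(i)\). Let \(\kappa\) be the product of \(P\) and the fair-coin measure on \(C\). If a Borel set \(E\) of indices is determined by the forecasts of \(\mu^i\) in the first \(n\) periods, then it depends on at most \(b(n)\) digits of \(y\). Therefore
\[
P\{\xi:(\xi,y)\in E\}\le2^{b(n)}\kappa(E)\qquad\text{for every }y. \tag{10}
\]

*The strategy.* We use exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Let \(\eta_t=(t+1)^{-1/2}\) and \(S_t^i=S_t(\omega,f_{\mu^i})\), which depends on \(\omega\) only through \(\omega|_t\). In period \(t\), the strategy \(\sigma\) draws \(i\) with \(\kappa\)-density proportional to \(e^{\eta_tS_t^i}\), and plays \(f_{\mu^i}(\omega|_t)\).

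Put \(V_t(\eta)=\eta^{-1}\log\int e^{\eta S_t^i}\,\kappa(di)\). By Jensen's inequality, \(V_t\) is nondecreasing in \(\eta\). Hoeffding's lemma, applied to the distribution from which \(i\) is drawn, gives
\[
V_{t+1}(\eta_{t+1})\le V_{t+1}(\eta_t)\le V_t(\eta_t)+r(z_t,\sigma(\omega|_t))+\eta_t/8 .
\]
Summing, \(V_n(\eta_n)\le S_n(\omega,\sigma)+\sqrt n/4\). Thus \(\int e^{\eta_n(S_n^i-S_n(\omega,\sigma))}\,\kappa(di)\le2\), and the set
\[
\{i:S_n^i-S_n(\omega,\sigma)\ge3\sqrt{n+1}\,\log(n+1)\}
\]
has \(\kappa\)-measure at most \(2(n+1)^{-3}\). By (10), each of its \(y\)-sections has \(P\)-measure at most \(2(n+1)^{-2}\). The Borel–Cantelli lemma gives (8).

*The theory.* We use a Bayesian mixture from which components may withdraw, as in the specialist algorithms of Freund et al. (1997). Introduce bettors \((i,k)\), with \(k\ge1\), distributed according to the product of \(\kappa\) and the weights \(2^{-k}\). Each starts with capital 1. A bettor is *active* at history \(s\) if his capital \(K_{i,k}(s)\) is less than \(8^k\). Define recursively
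\[
\rho(z|s)=\frac{\int_{\text{active}}K_{i,k}(s)\,\mu^i(z|s)}{\int_{\text{active}}K_{i,k}(s)},\qquad
K_{i,k}(sz)=\begin{cases}K_{i,k}(s)\,\dfrac{\mu^i(z|s)}{\rho(z|s)}&\text{if active at }s,\\[2mm] K_{i,k}(s)&\text{otherwise.}\end{cases}
\]
By induction, capitals are positive and integrate to 1 at every history. The inactive bettors thus have measure at most \(1/8\), so \(\rho(z|s)\) is well defined and positive.

Until a bettor becomes inactive, his capital equals \(\mu^i(s)/\rho(s)\). Once inactive, he remains so. Let \(n_k\) be the largest \(n\) with \(b(n)\le k\), and put
\[
E_k=\{i:\mu^i(\omega|_n)\ge8^k\rho(\omega|_n)\text{ for some }n\le n_k\}.
\]
For \(i\in E_k\), bettor \((i,k)\) has capital at least \(8^k\) at \(\omega|_{n_k}\). Hence \(2^{-k}8^k\kappa(E_k)\le1\). By (10), each \(y\)-section of \(E_k\) has \(P\)-measure at most \(2^{-k}\). So, for almost every \(\xi\), the index \((\xi,y)\) lies in only finitely many \(E_k\). Taking \(k=b(n)\) gives (9). ∎

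*Proof of Theorem 1.* In the case without type-I error put \(\alpha=\beta=0\) and \(p=1\). Otherwise put \(p=1-\alpha/\beta>0\). Choose a schedule with \(2^{b(n)}\le n+1\) and \(8^{b(n)}=O(G_n)\).

Fix a Borel surjection from \(C\) onto \(\Pi\), and let \(\pi_y\) be the image of \(y^\sharp\). Let
\[
Y=\{y:\mu_y\ge c\,\pi_y\}.
\]
This set is Borel, since the inequality can be checked on cylinders. Spare digits can be chosen independently of tables, so by (6) every \(\pi\in\Pi\) equals \(\pi_y\) for some \(y\in Y\). When \(Q(Y)>0\), define
\[
\nu_Q=\frac1{Q(Y)}\int_Y\pi_y\,Q(dy).
\]
This is a mixture of \(\Pi\) and a Borel function of \(Q\).

For theories \(\nu\) and \(\mu\), let
\[
B(\nu,\mu)=T_\nu(\mu)\cap\Big\{\omega:\limsup_n\tfrac1n\big(S_n(\omega,F(\nu))-S_n(\omega,f_\mu)\big)\le0\Big\}.
\]
Membership in this set is Borel in \((\nu,\mu,\omega)\). By (3) and (5), \(\mu(B(\nu,\mu))=1\).

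Let \(W\) be the Borel set of triples \((y,Q,\mu)\) such that either \(y\notin Y\), or
\[
Q(Y)>0,\qquad\pi_y(B(\nu_Q,\mu))=1,\qquad\pi_y(T(\nu_Q))\ge1-\beta. \tag{11}
\]

We check (7). Let \(\mu\ge c\int\mu_y\,Q(dy)\). There is nothing to prove if \(Q(Y)=0\). Otherwise \(\mu\ge c^2Q(Y)\,\nu_Q\), so \(\nu_Q(B(\nu_Q,\mu))=1\). The second condition in (11) therefore holds for \(Q\)-almost every \(y\in Y\). Also \(\nu_Q(T(\nu_Q))\ge1-\alpha\). So, conditionally on \(Y\), the third condition has probability at least \(p\): this is immediate if \(\alpha=0\), and is Markov's inequality otherwise. Every \(y\notin Y\) satisfies the definition of \(W\), and (7) follows.

Apply Proposition 7 with \(\varepsilon=p/2\) to obtain \(\Phi\) and \(\Psi\). Apply Lemma 1 to \(\Phi\) to obtain \(\sigma\) and \(\rho\).

Now let \(\pi\in\Pi\), and choose \(y\in Y\) with \(\pi_y=\pi\). For a set of \(\xi\) of probability at least \(p/2\), (11) holds with \(Q=\Psi(\xi,y)\) and \(\mu=\Phi(\xi,y)\). By Lemma 1 and Fubini's theorem, for almost every \(\xi\), both (8) and (9) hold \(\pi\)-almost surely. Fix a \(\xi\) with all these properties, and let \(\nu=\nu_Q\).

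Part 1 is the last condition in (11). For \(\pi\)-almost every \(\omega\), we have \(\omega\in B(\nu,\mu)\) together with (8) and (9). Adding the payoff inequality in the definition of \(B(\nu,\mu)\) to (8), and using (2), gives part 2. Finally, \(\omega\in T_\nu(\mu)\) and (9) give part 3. ∎

### 5.4. Proofs from Section 4

*Proof of Theorem 3.* For part 1, apply Theorem 1 with \(\Pi=\Delta(\Omega)\) and \(F(\nu)=f_\nu\). Given \(\pi\), take the theory \(\nu\) that it provides. By Fatou's lemma,
\[
\liminf_{\lambda\to1}\int\big(R_\lambda(\omega,\sigma)-R_\lambda(\omega,f_\nu)\big)\,d\pi\ge0 .
\]
Since \(\pi(T(\nu))=1\), it follows that \(H_T(\pi)\ge L_\sigma(\pi)\).

For part 2, let
\[
T(\nu)=\Big\{\omega:\limsup_n\tfrac1n\big(S_n(\omega,\sigma)-S_n(\omega,f_\nu)\big)\le0\Big\}.
\]
This test is Borel, and it is type-I error free by (5). Suppressing \(\omega\), the integral in the definition of \(H_T(\pi)\) equals
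\[
\int_\Omega\big(R_\lambda(f_\pi)-R_\lambda(\sigma)\big)d\pi+\int_{\Omega\setminus T(\nu)}\big(R_\lambda(\sigma)-R_\lambda(f_\pi)\big)d\pi+\int_{T(\nu)}\big(R_\lambda(\sigma)-R_\lambda(f_\nu)\big)d\pi .
\]
The upper limit of the first term is \(L_\sigma(\pi)\). That of the second is nonpositive by (5), (2) and Fatou's lemma. That of the third is nonpositive by the definition of \(T\), (2) and Fatou's lemma. ∎

Theorem 4 needs two lemmas, which relate payoffs, forecasts and likelihoods by standard arguments.

**Lemma 2.** *Let \(\pi\) and \(\nu\) be theories.*

1. *Let \(E\) be a Borel set on which \(\nu(\omega|_n)>0\) for all \(n\). If \(\frac1n\sum_{t<n}\int_Ed_t^{\pi,\nu}\,d\pi\to0\), then (1) holds in every decision problem, for all \(\nu\)-optimal \(f\) and \(\pi\)-optimal \(g\).*
2. *If (1) holds in every decision problem with \(E=\Omega\), \(f=f_\nu\) and \(g=f_\pi\), then \(\nu\) learns \(\pi\).*

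*Proof.* Let \(p_t\) and \(q_t\) be the forecasts of \(\pi\) and \(\nu\) at \(\omega|_t\). Let \(g_t\) and \(f_t\) be the actions of \(g\) and \(f\) there.

For part 1, on \(E\) we have \(r(q_t,g_t)\le r(q_t,f_t)\). Hence \(r(p_t,g_t)-r(p_t,f_t)\le d_t^{\pi,\nu}\) on \(E\). By (4), applied under \(\pi\), and bounded convergence,
\[
\limsup_n\frac1n\int_E\big(S_n(\omega,g)-S_n(\omega,f)\big)\,d\pi\le0 .
\]
Now use (2).

For part 2, let \(A\subseteq\Delta(Z)\) be a finite \(\delta\)-net in the Euclidean norm. Let \(r(z,a)=1-\frac12\|e_z-a\|_2^2\), where \(e_z\) is the unit vector at \(z\). An optimal action is a point of \(A\) nearest to the forecast, and
\[
\gamma_t:=r(p_t,g_t)-r(p_t,f_t)=\tfrac12\big(\|p_t-f_t\|_2^2-\|p_t-g_t\|_2^2\big)\ge0 .
\]
It follows that \(\|p_t-q_t\|_2\le\sqrt{2\gamma_t}+2\delta\). By (1), \((1-\lambda)\sum_t\lambda^t\int\gamma_t\,d\pi\to0\). Taking \(\lambda=1-1/n\), for which \(\lambda^t\ge1/e\) when \(t<n\), gives \(\frac1n\sum_{t<n}\int\gamma_t\,d\pi\to0\). By Jensen's inequality,
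\[
\limsup_n\frac1n\sum_{t<n}\int\|p_t-q_t\|_2\,d\pi\le2\delta .
\]
Since \(\delta\) is arbitrary and \(Z\) is finite, \(\nu\) learns \(\pi\). ∎

Say that a full-support theory \(\rho\) *tracks* \(\pi\) if \(\frac1n\log^+\big(\pi(\omega|_n)/\rho(\omega|_n)\big)\to0\) in \(\pi\)-probability. For a theory \(\nu\) and \(k\ge2\), let \(\nu^{(k)}\) have forecasts \((1-\frac1k)\nu(\cdot|s)+\frac1ku\), where \(u\) is uniform on \(Z\). Put \(\nu^*=\sum_{k\ge2}2^{1-k}\nu^{(k)}\). This theory has full support and is a Borel function of \(\nu\).

**Lemma 3.**

1. *If \(\nu\) learns \(\pi\), then \(\nu^*\) tracks \(\pi\).*
2. *If \(\rho\) tracks \(\pi\), then \(T_\rho\) protects \(\pi\), and \(\rho\) learns \(\pi\).*

*Proof.* For part 1, take \(p,q\in\Delta(Z)\), and let \(p',q'\) be their mixtures with weight \(1/k\) on \(u\). Then
\[
\sum_zp(z)\log\frac{p(z)}{q'(z)}=\sum_zp(z)\log\frac{p(z)}{p'(z)}+\sum_zp(z)\log\frac{p'(z)}{q'(z)}\le\log\frac k{k-1}+k|Z|\,\|p-q\|_1 .
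\]
By the chain rule for relative entropy,
\[
\int\log\frac{\pi(\omega|_n)}{\nu^*(\omega|_n)}\,d\pi\le k\log2+n\log\frac k{k-1}+k|Z|\sum_{t<n}\int d_t^{\pi,\nu}\,d\pi .
\]
The negative part of the integrand on the left has integral at most \(\int\nu^*(\omega|_n)/\pi(\omega|_n)\,d\pi\le1\). Divide by \(n\), and let \(n\) and then \(k\) tend to infinity. The positive part, divided by \(n\), tends to zero in mean, and hence in probability.

For part 2, let \(\nu\) be any theory. The Cauchy–Schwarz inequality gives \(\|p-q\|_1\le2\sqrt{1-a^2}\), where \(a=\sum_z\sqrt{p(z)q(z)}\). So \(a\le\exp(-\|p-q\|_1^2/8)\), and
\[
\sqrt{\frac{\nu(\omega|_n)}{\pi(\omega|_n)}}\ \exp\Big(\frac18\sum_{t<n}(d_t^{\pi,\nu})^2\Big)
\]
is a nonnegative \(\pi\)-supermartingale. It is therefore almost surely bounded. So for \(\pi\)-almost every \(\omega\in T_\rho(\nu)\) there is a finite \(M(\omega)\) with
\[
\frac14\sum_{t<n}(d_t^{\pi,\nu})^2\le\log\frac{\pi(\omega|_n)}{\rho(\omega|_n)}+M(\omega)\qquad\text{for all }n.
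\]
Since \(\rho\) tracks \(\pi\), the averages of \((d_t^{\pi,\nu})^2\) tend to zero in probability on \(T_\rho(\nu)\). So do the averages of \(d_t^{\pi,\nu}\), and, being bounded, they also tend to zero in mean there.

As \(\rho\) has full support, \(\nu(\omega|_n)>0\) on \(T_\rho(\nu)\). Part 1 of Lemma 2 now shows that \(T_\rho\) protects \(\pi\). Taking \(\nu=\rho\), for which \(T_\rho(\rho)=\Omega\), shows that \(\rho\) learns \(\pi\). ∎

*Proof of Theorem 4.* Statement 2 implies statement 3 by Lemma 3, and statement 3 clearly implies statement 1.

Suppose that \(T\) is as in statement 1. The test \(T'(\nu)=T(\nu)\cap T_{\nu^*}(\nu)\) is Borel, and it is type-I error free by (3). Apply Theorem 1 to \(T'\), with paradigm \(\Delta(\Omega)\), with \(G_n=n+1\), and with any decision problem and Borel response rule. Let \(\rho\) be the resulting theory.

Let \(\pi\in\Pi\), and let \(\nu\) be the theory that Theorem 1 provides. Since \(\pi(T(\nu))=1\) and \(T\) protects \(\pi\), part 2 of Lemma 2 shows that \(\nu\) learns \(\pi\). By Lemma 3, \(\nu^*\) tracks \(\pi\). For \(\pi\)-almost every \(\omega\) we have \(\omega\in T_{\nu^*}(\nu)\), and hence
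\[
\nu^*(\omega|_n)=O(1)\,\nu(\omega|_n)=O(n)\,\rho(\omega|_n).
\]
So \(\rho\) tracks \(\pi\), and by Lemma 3 it learns \(\pi\). This proves statement 2.

It remains to show that the set of laws learned by a theory \(\rho\) is meager. The function
\[
D_n(\pi)=\frac1n\sum_{t<n}\int d_t^{\pi,\rho}\,d\pi=\frac1n\sum_{t<n}\sum_{s\in Z^t}\sum_z\big|\pi(sz)-\pi(s)\rho(z|s)\big|
\]
is continuous. Each law learned by \(\rho\) lies in one of the closed sets \(\bigcap_{n\ge N}\{D_n\le1/2\}\). These sets have empty interior. Indeed, any theory is a limit of theories that agree with it for finitely many periods, and afterwards always select an outcome to which the forecast of \(\rho\) gives least probability. For such theories \(\liminf_nD_n\ge1\). ∎

*Proof of Theorem 5.* A set is *universally null* if it is null for every nonatomic Borel probability measure. Grzegorek (1980) proved that there are sets \(U,U'\subseteq\{0,1\}^{\mathbb N}\) of equal cardinality such that \(U\) is universally null and \(U'\) is not null for the fair-coin measure. Fix a bijection \(\varphi:U\to U'\). Let \(X\) consist of the sequences with some \(u\in U\) in the even coordinates and \(\varphi(u)\) in the odd ones. Graphs of this kind are a known source of universally null sets of large dimension; see Zindulka (2012).

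The set \(X\) is universally null. To see this, take a nonatomic measure and consider its marginal on the even coordinates. The marginal has countably many atoms, with at most one point of \(X\) above each. The rest of \(U\) is null for the marginal.

For each theory \(\nu\), choose a Borel set \(N_\nu\supseteq X\) that is null for the nonatomic part of \(\nu\). Let \(T(\nu)\) consist of \(\Omega\setminus N_\nu\) and the atoms of \(\nu\). This test is type-I error free. If \(x\in X\cap T(\nu)\), then \(x\) is an atom of \(\nu\), so \(d_t^{\delta_x,\nu}(x)\to0\). By part 1 of Lemma 2, \(T\) protects \(\delta_x\) for every \(x\in X\).

Suppose that a theory \(\rho\) learned all these \(\delta_x\). By Lemma 3, \(\rho^*(x|_n)=2^{-o(n)}\) for every \(x\in X\). The marginal \(\rho'\) of \(\rho^*\) on the odd coordinates would then satisfy \(\rho'(u'|_n)=2^{-o(n)}\) for every \(u'\in U'\). But by (3), \(2^n\rho'(u'|_n)\) is bounded for almost every \(u'\) under the fair-coin measure. So \(U'\) would be null, a contradiction. By Theorem 4, \(T\) is not Borel. ∎

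## 6. Concluding Remarks

A nonmanipulable test can establish that the expert knows something. Theorem 1 shows that a Borel test which passes true theories cannot make him hand that knowledge over. When such a test has no type-I error, an informed expert who is rewarded only for passing is indifferent between the truth and a theory that adds nothing to the benchmark strategy. Any small motive for secrecy breaks the tie.

The results have limits. We assumed finitely many outcomes, whereas Echenique and Shmaya allow countably many. Our payoff comparisons concern the patient limit, with actions that do not affect outcomes, and a few digits may be worth a great deal in an irreversible decision. The benchmarks \(\sigma\) and \(\rho\) come from a determinacy theorem, and we give no method for computing them. Finally, the schedule in Theorem 2 cannot be bounded, but we do not know whether \(G_n\) in Theorem 1 can be.
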